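# Generic convergence to local minimizers of algorithms for subanalytic symmetric cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global convergence theorems in nonlinear conic programming usually conclude that a feasible limit point satisfies the Karush-Kuhn-Tucker conditions, which leaves room for saddle points and maximizers. We show that, for almost every linear perturbation of the objective, the same weak constraint qualifications yield strict local minimizers with quadratic growth. The data are twice continuously differentiable and the constraints are subanalytic. The constraints are not perturbed, so nondegeneracy, strict complementarity and boundedness of the multiplier set may all fail. The result covers the feasible limit points of an augmented Lagrangian method, and of an interior point method with the usual spectral kernels, when their subproblems pass a second-order stopping test. It rests on a second-order measure of complementarity built from the automorphism group of the cone. We also prove a first-order version, for bounded runs with a feasible limit point of an augmented Lagrangian method with monotone subproblem solves, bounded penalty growth factors and vanishing random perturbations. Examples show that, in the second-order theorem, subanalyticity cannot be replaced by smoothness, nor the constraint qualification by Abadie's.

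**Key words:** Nonlinear symmetric cone optimization, sequential optimality conditions, local minimizers, genericity, global convergence.

## 1 Introduction

Symmetric cones give a common language for nonlinear programming, second-order cone programming and semidefinite programming. In this setting, Andreani, Haeser, Ramos, Santos, Secchin and Serranoni [3] measured complementarity with the Jordan product. They proved that feasible limit points of an augmented Lagrangian method (under a Łojasiewicz inequality) and of an interior point method satisfy the *complementary approximate Karush-Kuhn-Tucker* (CAKKT) condition, which originates in [5]. They also introduced a constraint qualification, *Split-CAKKT-regularity*, which is weaker than Robinson's and turns their sequential condition into the KKT conditions.

The purpose of such results is to give confidence that the limit point is a minimizer. We ask when this can actually be proved.

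Second-order methods are the natural candidates. Their theory in nonlinear programming [1, 2, 4, 14], and the related optimality conditions for cones [13, 16], lead to a weak second-order *necessary* condition, typically under a hypothesis of constant rank type. Sufficiency is classical if both the objective and the constraints are perturbed generically [22]. However, perturbing the constraints changes the feasible set and removes the degeneracy that sequential conditions were designed to handle.

If only the objective is perturbed, critical points of semialgebraic problems still have a simple generic structure [11]. Proximal and perturbed projected subgradient methods exploit it to avoid saddle points [8, 9], but these methods require exact projections or proximal steps over the feasible set. Augmented Lagrangian and interior point methods work instead with the constraint functions, whose derivatives may change rank arbitrarily close to the limit. Example 6.1 shows that this can make an approximate second-order condition hold at a non-minimizer for an open set of objectives, even under Robinson's condition.

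The remedy is, once again, a suitable measure of complementarity. We show that a subanalytic feasible set can be divided into manifolds along which nearby values of the constraint map vary only by automorphisms of the cone, with bounded derivatives. If complementarity is measured to second order along this group, then the multiplier terms and penalty terms cancel along these manifolds, however large they are. What remains is the curvature of the objective. As far as we know, the resulting convergence theorems are new even for nonlinear programming under the Mangasarian-Fromovitz condition.

Several ideas come from elsewhere. Second-order complementarity for scalar constraints is due to Haeser [14]. The first-order part of our decomposition is in the spirit of known results on limits of conormal vectors [15, Chapter VIII] and of gradients [20]. Curves along which given functions vary by bounded factors are familiar in equisingularity theory [17]. The generic sharpness in Lemmas 6.1 and 6.2 follows the pattern of [11], and the use of noise to avoid unstable points goes back at least to [19].

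Section 2 collects the tools and Section 3 introduces the optimality condition. Sections 4 and 5 show that the two algorithms generate it. Section 6 proves that it is generically sufficient, Section 7 gives the first-order method, and Section 8 concludes.

**Summary of contributions.** For $C^2$ data with subanalytic constraints:

- We define a necessary optimality condition, CAKKT2, for every symmetric cone. Second-order versions of both algorithms of [3] satisfy it at their feasible limit points. For the interior point method we assume that the kernel $\phi$ has $t^2\phi''(t)$ bounded near zero.
- For almost every linear perturbation of the objective, a stationary point satisfies CAKKT2 if and only if it is a local minimizer, and then it has quadratic growth (Theorem 6.2). Hence feasible limit points of both algorithms are strict local minimizers under Split-CAKKT-regularity. For convex constraints no constraint qualification is needed (Corollary 6.1).
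- For the same perturbations, we give a randomized first-order augmented Lagrangian method whose bounded runs with a feasible limit point converge almost surely. The limit is a strict local minimizer under the same constraint qualifications (Theorem 7.1).

**Notation.** The Hadamard product is $\bullet$, adjoints are denoted by $^T$, and $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. We write $t^+=\max\{t,0\}$. The divided difference $\chi[s,t]$ equals $(\chi(s)-\chi(t))/(s-t)$, with $\chi[t,t]=\chi'(t)$. For a closed set $\Omega$, $T_\Omega(x)$ is the Bouligand tangent cone, $\hat N_\Omega(x)$ is its polar, and $N_\Omega(x)$ is the outer limit of $\hat N_\Omega(y)$ as $y\to x$ in $\Omega$. For a submanifold $M\subset\mathbb R^n$, $N_xM$ is the normal space and $NM=\{(x,\xi):x\in M,\ \xi\in N_xM\}$. Constants $C$ may change from line to line.

## 2 Preliminaries

Let $\mathcal V$ be a Euclidean Jordan algebra of rank $r$ with product $\circ$, identity $e$, inner product $\langle u,v\rangle=\operatorname{tr}(u\circ v)$ and cone of squares $\mathcal K$. Put $\mathcal L_uv=u\circ v$ and $P(u)=2\mathcal L_u^2-\mathcal L_{u^2}$.

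The linear bijections preserving $\mathcal K$ form a Lie group $\operatorname{Aut}(\mathcal K)$, with Lie algebra
$$\mathfrak g=\{A:\ \exp(\alpha A)\mathcal K=\mathcal K\ \text{ for all }\alpha\in\mathbb R\}.$$
For the nonnegative orthant, $\mathfrak g$ consists of the diagonal matrices. For the semidefinite cone, it consists of the maps $Z\mapsto BZ+ZB^T$.

**Proposition 2.1** ([12, Chapters III–IV] for (i) and (ii), [21] for (iii), [6, 23] for (iv)). *Let $c_1,\dots,c_r$ be a Jordan frame and $u=\sum_iu_ic_i$.*

*(i) There is an orthogonal (Peirce) decomposition $\mathcal V=\bigoplus_{i\le j}\mathcal V_{ij}$ with $\mathcal V_{ii}=\mathbb Rc_i$. The operators $\mathcal L_u$ and $P(u)$ multiply $\mathcal V_{ij}$ by $(u_i+u_j)/2$ and $u_iu_j$, respectively. If $\sigma=\sum_i\sigma_ic_i+\sum_{i<j}\sigma_{ij}\in\mathcal K$, then $\|\sigma_{ij}\|^2\le2\sigma_i\sigma_j$.*

*(ii) Every element of $\mathcal V$ has the form $S(\sum_iz_ic_i)$ with $S$ a Jordan automorphism. Such maps $S$ are orthogonal. They belong to $\operatorname{Aut}(\mathcal K)$, and so does $P(q)$ for $q\in\operatorname{int}\mathcal K$. The space $\mathfrak g$ is the direct sum of $\{\mathcal L_a:a\in\mathcal V\}$ and the space of derivations. Each $\exp A$ with $A\in\mathfrak g$ has the form $SP(q)$.*

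*(iii) For $q,z\in\operatorname{int}\mathcal K$, the elements $P(q)z$ and $P(z^{1/2})q^2$ have the same eigenvalues.*

*(iv) If $\chi$ is $C^2$ near $u_1,\dots,u_r$, then the sum of $\chi$ over the eigenvalues is a $C^2$ function near $u$. Its gradient at $u$ is $\sum_i\chi'(u_i)c_i$, and its Hessian multiplies $\mathcal V_{ij}$ by $\chi'[u_i,u_j]$.*

Our first lemma says that Jordan complementarity measures how $\langle\sigma,z\rangle$ changes when the group moves $z$.

**Lemma 2.1.** *For $\sigma\in\mathcal K$ and $z\in\mathcal V$, the quantities*
$$\|\sigma\circ z\|,\qquad \|\sigma\circ\Pi_{\mathcal K}(z)\|+\|\sigma\circ\Pi_{-\mathcal K}(z)\|,\qquad \max_{A\in\mathfrak g,\ \|A\|\le1}|\langle\sigma,Az\rangle|$$
*bound one another up to factors that depend only on $\mathcal V$.*

*Proof.* The first is at most the second, by Moreau's decomposition.

Write $z=\sum_iz_ic_i$ and let $c$ be the sum of the $c_i$ with $z_i>0$. For $a\in\mathcal V$, the operator $A=\mathcal L_{a\circ c}+[\mathcal L_a,\mathcal L_c]$ lies in $\mathfrak g$ and $\|A\|\le3\|a\|$. Since $\mathcal L_c$ and $\mathcal L_z$ commute, $Az=a\circ(c\circ z)$. Thus $\langle\sigma,Az\rangle=\langle\sigma\circ\Pi_{\mathcal K}(z),a\rangle$. Repeating this with $e-c$ bounds the second quantity by the third.

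To bound the third by the first, note that $\langle\sigma,\mathcal L_az\rangle=\langle\sigma\circ z,a\rangle$. It remains to treat a derivation $D$. From $Dc_i=2c_i\circ Dc_i$ and $De=0$ we get $Dc_i\in\bigoplus_{j\ne i}\mathcal V_{ij}$ and $(Dc_i)_{ij}=-(Dc_j)_{ij}$. Therefore
$$\langle\sigma,Dz\rangle=\sum_{i<j}(z_i-z_j)\langle\sigma_{ij},(Dc_i)_{ij}\rangle .$$
By Proposition 2.1(i),
$$(z_i-z_j)^2\|\sigma_{ij}\|^2\le(z_i+z_j)^2\|\sigma_{ij}\|^2+8|z_i\sigma_i||z_j\sigma_j|\le4\|\sigma\circ z\|^2 .$$
Hence $|\langle\sigma,Dz\rangle|\le r^2\|D\|\|\sigma\circ z\|$. ∎

Let $\Gamma(u)=\frac12\|\Pi_{\mathcal K}(u)\|^2=\frac12\min_{y\in\mathcal K}\|u+y\|^2$, whose gradient is $\Pi_{\mathcal K}(u)$. For $u=\sum_iu_ic_i$, let $W(u)$ be the positive semidefinite operator that multiplies $\mathcal V_{ij}$ by $(u_i^+-u_j^+)/(u_i-u_j)$. When $u_i=u_j$, this factor is $1$ if $u_i\ge0$ and $0$ otherwise. Then $W(u)=\nabla^2\Gamma(u)$ for invertible $u$, and $W(u)=\lim_{t\downarrow0}W(u+te)$ for every $u$.

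**Lemma 2.2.** *Let $u\in\mathcal V$.*

*(i) Near $u$ there is a $C^2$ function $\tilde\Gamma\ge\Gamma$ with $\tilde\Gamma(u)=\Gamma(u)$, $\nabla\tilde\Gamma(u)=\Pi_{\mathcal K}(u)$ and $\nabla^2\tilde\Gamma(u)=W(u)$.*

*(ii) Let $\rho>0$, $z\in\mathcal V$ and $w=z-\Pi_{\mathcal K}(-u)/\rho$. For $A\in\mathfrak g$ with $\|A\|\le1$,*
$$\rho\langle Az,W(u)Az\rangle-\langle\Pi_{\mathcal K}(u),A^2z\rangle\le\rho\|w\|^2+\|\Pi_{\mathcal K}(u)\|\|w\| .$$

*Proof.* (i) Choose $\delta>0$ so that $u$ has no eigenvalue in $[-2\delta,0)$. Apply Proposition 2.1(iv) with $\chi(t)=t^2/2$ for $t>-\delta$ and $\chi(t)=0$ otherwise.

(ii) By taking a limit along $u+te$, we may assume that $u$ is invertible. Since $\exp(\alpha A)\Pi_{\mathcal K}(-u)\in\mathcal K$,
$$\Gamma(u-\alpha\rho Az)\le\tfrac12\|u-\alpha\rho Az+\rho\exp(\alpha A)(z-w)\|^2,$$
with equality at $\alpha=0$. Comparing second derivatives there gives
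$$\rho^2\langle Az,W(u)Az\rangle\le\rho^2\|Aw\|^2+\rho\langle\Pi_{\mathcal K}(u),A^2(z-w)\rangle .$$
Divide by $\rho$. ∎

We call a set or a map *definable* if it is globally subanalytic. We use the following facts, for which see [10].

- First-order formulas in definable data define definable sets, and a definable family of nonempty sets has a definable selection.
- A definable set is a finite disjoint union of *cells*. A cell of dimension $m$ is an embedded analytic submanifold, parametrized by a definable analytic diffeomorphism from an open subset of $\mathbb R^m$.
- For nonempty definable $X$, $\dim(\operatorname{cl}X\setminus X)<\dim X$.
- If $g_1,g_2$ are continuous and definable on a compact set and $g_2^{-1}(0)\subset g_1^{-1}(0)$, then $|g_1|\le C|g_2|^\gamma$ for some $\gamma\in(0,1]$ (Łojasiewicz's inequality).

**Lemma 2.3.** *Consider finitely many definable functions $w:U\times(0,1)\to\mathbb R$, where $U\subset\mathbb R^m$ is an open ball. There are a ball $U'\subset U$, a number $\delta>0$ and an integer $q\ge1$ with the following property. On $U'\times(0,\delta)$, each $w(s,t^q)$ is either zero or of the form $t^ja(s,t)$, where $j\in\mathbb Z$ and $a$ is analytic and nowhere zero near $\operatorname{cl}U'\times[0,\delta]$.*

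*Proof.* By cell decomposition, we may shrink the domain so that each $w$ is analytic and either $|w|\le1$ or $|w|>1$ throughout. In the second case replace $w$ by $1/w$. Puiseux's theorem with parameters [18] states that, for a bounded analytic subanalytic $w$ and a suitable $q$, the function $w(s,t^q)$ extends analytically near $(s,0)$ for all $s$ outside a nowhere dense set. Take a common $q$. From each nonzero extension, factor out the largest power of $t$, and move to a small ball where the remaining factor does not vanish. ∎

In particular, the bounded functions in Lemma 2.3 extend analytically to $t=0$.

## 3 A second-order optimality condition

We study the problem
$$\underset{x\in\mathbb R^n}{\text{Minimize}}\ f(x)\quad\text{subject to}\quad G(x)\in\mathcal K,\quad h(x)=0,\tag{NSCP}$$
where $f:\mathbb R^n\to\mathbb R$, $G:\mathbb R^n\to\mathcal V$ and $h:\mathbb R^n\to\mathbb R^\ell$ are $C^2$ throughout the paper. The feasible set is $\Omega$. We put
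$$E(x,\lambda,\sigma)=\langle\lambda,h(x)\rangle-\langle\sigma,G(x)\rangle,\qquad L=f+E,\qquad \Psi(x)=\tfrac12\|h(x)\|^2+\Gamma(-G(x)).$$
A feasible $\bar x$ is a *KKT point* if $\nabla_xL(\bar x,\lambda,\sigma)=0$ and $\sigma\circ G(\bar x)=0$ for some $\lambda$ and some $\sigma\in\mathcal K$.

**Definition 3.1.** A feasible point $\bar x$ satisfies *CAKKT* if there are $x^k\to\bar x$, $\varepsilon_k\to0$, $\lambda^k\in\mathbb R^\ell$ and $\sigma^k\in\mathcal K$ such that
$$\|\nabla_xL(x^k,\lambda^k,\sigma^k)\|\le\varepsilon_k,\tag{1}$$
$$\|\lambda^k\bullet h(x^k)\|+\|\sigma^k\circ G(x^k)\|\le\varepsilon_k.\tag{2}$$
It satisfies *CAKKT2* if these can be chosen together with $\eta^k\in\mathbb R^\ell_+$ and positive semidefinite operators $\Theta^k$ on $\mathcal V$ such that
$$\nabla_x^2L(x^k,\lambda^k,\sigma^k)+Dh(x^k)^T\operatorname{Diag}(\eta^k)Dh(x^k)+DG(x^k)^T\Theta^kDG(x^k)\succeq-\varepsilon_kI\tag{3}$$
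and, for all $A\in\mathfrak g$ with $\|A\|\le1$,
$$\sum_i\eta_i^kh_i(x^k)^2\le\varepsilon_k,\qquad\langle AG(x^k),\Theta^kAG(x^k)\rangle-\langle\sigma^k,A^2G(x^k)\rangle\le\varepsilon_k.\tag{4}$$

For the orthant, given (2), the second inequality in (4) amounts to $\Theta^k_{ii}G_i(x^k)^2\to0$. This is the second-order complementarity of [14]. For other cones, the term with $A^2$ accounts for the curvature of $\mathcal K$.

By continuity, both conditions depend on $f$ only through $p=\nabla f(\bar x)$ and $Q=\nabla^2f(\bar x)$. These may replace $\nabla f(x^k)$ and $\nabla^2f(x^k)$ in (1) and (3).

The Split-CAKKT condition of [3] asks that $\sigma^k\circ\Pi_{\pm\mathcal K}(G(x^k))\to0$ separately. By Lemma 2.1, it is equivalent to CAKKT.

**Theorem 3.1.** *Every local minimizer of (NSCP) satisfies CAKKT2.*

*Proof.* Let $x^k$ minimize $f(x)+\|x-\bar x\|^4+k\Psi(x)$ on a small closed ball around the local minimizer $\bar x$. The usual penalty argument gives $x^k\to\bar x$ and $k\Psi(x^k)\le f(\bar x)-f(x^k)\to0$.

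Write $k\Psi=\frac k2\|h\|^2+\frac1k\Gamma(-kG)$ and put $u^k=-kG(x^k)$. For large $k$, the point $x^k$ is an unconstrained local minimizer. It remains one when $\Gamma$ is replaced by the majorant of Lemma 2.2(i) at $u^k$. The first- and second-order conditions for this $C^2$ function give (1) and (3), with
$$\lambda^k=kh(x^k),\qquad\sigma^k=\Pi_{\mathcal K}(u^k),\qquad\eta_i^k=k,\qquad\Theta^k=kW(u^k).$$
Let $w^k=G(x^k)-\Pi_{\mathcal K}(G(x^k))=-\sigma^k/k$. Then $\sigma^k\circ G(x^k)=\sigma^k\circ w^k$ and $\|\sigma^k\|\|w^k\|=k\|w^k\|^2\to0$. Also $k\|h(x^k)\|^2\to0$. This gives (2) and, by Lemma 2.2(ii), also (4). ∎

Most of the remaining results use the following hypothesis. It holds if $G$ and $h$ are real analytic, or $C^2$ and semialgebraic. It places no restriction on $f$.

**Assumption 3.1.** *The restrictions of $G$ and $h$ to each closed ball are definable.*

## 4 Global convergence of a second-order augmented Lagrangian method

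We use the safeguarded method studied in [3].

**Algorithm 1.** Choose $\varepsilon_k\to0^+$, a nonempty compact set $\mathcal B\subset\mathbb R^\ell\times\mathcal K$, and numbers $\tau>1$, $\vartheta\in(0,1)$ and $\rho_1>0$. For $k=1,2,\dots$, take any $(\hat\lambda^k,\hat\sigma^k)\in\mathcal B$ and let
$$L_k(x)=f(x)+\frac{\rho_k}2\Big\|h(x)+\frac{\hat\lambda^k}{\rho_k}\Big\|^2+\rho_k\,\Gamma\Big(\frac{\hat\sigma^k}{\rho_k}-G(x)\Big).$$

1. Find $x^k$ with $\|\nabla L_k(x^k)\|\le\varepsilon_k$.
2. Put $u^k=\hat\sigma^k-\rho_kG(x^k)$, $\ \sigma^k=\Pi_{\mathcal K}(u^k)$, $\ \lambda^k=\hat\lambda^k+\rho_kh(x^k)$ and $V^k=(\lambda^k-\hat\lambda^k,\sigma^k-\hat\sigma^k)/\rho_k$.
3. Keep $\rho_{k+1}=\rho_k$ when $k=1$ or $\|V^k\|\le\vartheta\|V^{k-1}\|$. In the other case take $\rho_{k+1}\ge\tau\rho_k$.

Note that $\nabla L_k(x^k)=\nabla_xL(x^k,\lambda^k,\sigma^k)$. The *second-order version* of the algorithm also requires in Step 1 that, for some $\tilde u^k$ with $\|\tilde u^k-u^k\|\le\varepsilon_k$,
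$$\nabla_x^2L(x^k,\lambda^k,\sigma^k)+\rho_kDh(x^k)^TDh(x^k)+\rho_kDG(x^k)^TW(\tilde u^k)DG(x^k)\succeq-\varepsilon_kI.\tag{5}$$
For $\tilde u^k=u^k$, this is an eigenvalue test on the usual semismooth Newton matrix. The freedom in $\tilde u^k$ is modeled on [1]. By Lemma 2.2(i) and continuity, both tests can be met on a whole neighborhood of any local minimizer of $L_k$.

We measure progress by
$$\Delta_k=\|V^k\|+\rho_k\|V^k\|^2 .$$
Put $y^k=\Pi_{\mathcal K}(-u^k)/\rho_k\in\mathcal K$. Moreau's decomposition gives $V^k=(h(x^k),y^k-G(x^k))$ and $\sigma^k\circ y^k=0$. Since $\|(\lambda^k,\sigma^k)\|\le C+\rho_k\|V^k\|$, we obtain
$$\sqrt{\Psi(x^k)}+\|\lambda^k\bullet h(x^k)\|+\|\sigma^k\circ G(x^k)\|\le C\Delta_k.\tag{6}$$
The next lemma is a quantitative form of an argument from [5].

**Lemma 4.1.** *Under Assumption 3.1, for each $R$ there are $C,\delta,\beta>0$ such that, whenever $\|x^k\|\le R$,*
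$$\rho_k\|\nabla\Psi(x^k)\|\le C,\qquad\text{and}\qquad\Psi(x^k)\le\delta\ \Longrightarrow\ \Delta_k\le C\rho_k^{-\beta}.$$

*Proof.* The projection is nonexpansive and $\mathcal B$ is bounded, so $\|\nabla L_k-\rho_k\nabla\Psi\|\le C$ on the ball. This gives the first bound. For the same reasons, $\|V^k\|\le\sqrt{2\Psi(x^k)}+C/\rho_k$.

The function $\Psi$ is $C^1$ and subanalytic. The Łojasiewicz gradient inequality [7] and compactness give $\theta\in[\frac12,1)$ and $\delta>0$ such that $\Psi^\theta\le C\|\nabla\Psi\|$ at the points of the ball with $\Psi\le\delta$. If $x^k$ is such a point, then $\Psi(x^k)\le C\rho_k^{-1/\theta}$, so $\|V^k\|\le C\rho_k^{-1/(2\theta)}$. Take $\beta=1/\theta-1$. ∎

**Theorem 4.1.** *Under Assumption 3.1, every feasible limit point of the second-order version of Algorithm 1 satisfies CAKKT2.*

*Proof.* Work along a subsequence converging to the point. If $\{\rho_k\}$ is bounded, Step 3 gives $\Delta_k\to0$. Otherwise Lemma 4.1 does. With enlarged tolerances, Step 1 and (6) give (1) and (2). Condition (3) is (5), with $\eta_i^k=\rho_k$ and $\Theta^k=\rho_kW(\tilde u^k)$.

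The first expression in (4) is at most $\Delta_k$. For the second, apply Lemma 2.2(ii) with $u=\tilde u^k$ and $z=G(x^k)$. The corresponding $w$ satisfies $\|w\|\le\|V^k\|+\varepsilon_k/\rho_k$, and $\|\Pi_{\mathcal K}(\tilde u^k)-\sigma^k\|\le\varepsilon_k$. The second expression in (4) is therefore at most
$$\rho_k\|w\|^2+(\|\sigma^k\|+\varepsilon_k)\|w\|+\varepsilon_k\|G(x^k)\|\le C(\Delta_k+\varepsilon_k)\to0 .\qquad∎$$

## 5 Global convergence of a second-order interior point method

As in [3], let $\phi$ be $C^2$ on $(0,\infty)$ with $\phi''>0$ and $\phi'(0^+)=-\infty$. Let $\Phi(z)=\sum_i\phi(z_i)$ for $z=\sum_iz_ic_i\in\operatorname{int}\mathcal K$. We assume that
$$\limsup_{t\downarrow0}t^2\phi''(t)<\infty.\tag{7}$$
The logarithmic, modified logarithmic, entropy and power kernels admitted in [3] all satisfy (7). Integration shows that on each interval $(0,T]$,
$$t^2\phi''(t)\le C,\qquad|t\phi'(t)|\le C,\qquad\phi'(t)\le C.\tag{8}$$

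The subproblem is to minimize $f(x)+\mu\Phi(z)$ subject to $h(x)=0$ and $G(x)=z$.

**Algorithm 2.** Choose $\mu_k\to0^+$ and $\varepsilon_k\to0^+$. For each $k$, find $x^k\in\mathbb R^n$, $z^k\in\operatorname{int}\mathcal K$, multipliers $\lambda^k\in\mathbb R^\ell$ and $\Lambda^k\in\mathcal V$, and weights $\eta^k\in\mathbb R_+^\ell$ and $\kappa_k\ge0$, that pass the following tests, where $w^k=G(x^k)-z^k$.

1. *Stationarity:* $\|\nabla_xL(x^k,\lambda^k,-\Lambda^k)\|+\|\mu_k\nabla\Phi(z^k)-\Lambda^k\|\le\varepsilon_k$.
2. *Feasibility and complementarity:*
$$\|h(x^k)\|+\|\lambda^k\bullet h(x^k)\|+\sum_i\eta_i^kh_i(x^k)^2+(1+\|\Lambda^k\|)\|w^k\|+\kappa_k\|w^k\|^2\le\varepsilon_k .$$
3. *Curvature:* for all $(d,v)\in\mathbb R^n\times\mathcal V$,
$$\begin{aligned}\langle d,\nabla_x^2L(x^k,\lambda^k,-\Lambda^k)d\rangle&+\mu_k\langle v,\nabla^2\Phi(z^k)v\rangle+\sum_i\eta_i^k\langle\nabla h_i(x^k),d\rangle^2\\&+\kappa_k\|DG(x^k)d-v\|^2\ge-\varepsilon_k(\|d\|^2+\|v\|^2).\end{aligned}$$

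For the slack equation we bound $\|\Lambda^k\|\|w^k\|$, whereas [3] bounds the smaller quantity $\|\Lambda^k\circ w^k\|$. The penalty argument of Theorem 3.1, applied to the equality constraints of the subproblem, shows that all three tests can be met arbitrarily close to any of its local minimizers.

**Theorem 5.1.** *If (7) holds, every limit point of the sequence $\{x^k\}$ of Algorithm 2 is feasible and satisfies CAKKT2.*

*Proof.* Work along a convergent subsequence. By Test 2, $\{z^k\}$ is bounded and the limit is feasible.

Put $\sigma^k=\Pi_{\mathcal K}(-\Lambda^k)$, so that $\|\sigma^k\|\|w^k\|\to0$. By (8), $\operatorname{dist}(-\mu_k\nabla\Phi(z^k),\mathcal K)\le C\mu_k$. Test 1 then gives
$$\sigma^k+\mu_k\nabla\Phi(z^k)\to0,\qquad\sigma^k+\Lambda^k\to0.\tag{9}$$
This proves (1). The products $\nabla\Phi(z^k)\circ z^k$ are bounded by (8). Hence $\sigma^k\circ G(x^k)=\sigma^k\circ z^k+\sigma^k\circ w^k\to0$, which proves (2).

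Define a positive semidefinite operator by
$$\langle y,\Theta^ky\rangle=\min_v\big\{\mu_k\langle v,\nabla^2\Phi(z^k)v\rangle+\varepsilon_k\|v\|^2+\kappa_k\|y-v\|^2\big\}.$$
Minimizing over $v$ in Test 3 and using (9) gives (3).

For (4), take $y=AG(x^k)$ and $v=Az^k$. By (9) and Test 2, uniformly for $\|A\|\le1$,
$$\langle AG(x^k),\Theta^kAG(x^k)\rangle-\langle\sigma^k,A^2G(x^k)\rangle\le\mu_k\frac{d^2}{d\alpha^2}\Phi(\exp(\alpha A)z^k)\Big|_{\alpha=0}+o(1).$$
It suffices to bound this second derivative for bounded $z=\sum_iz_ic_i\in\operatorname{int}\mathcal K$.

If $\exp(\alpha A)=SP(q)$, then $\exp(\alpha A^T)e=q^2$. Proposition 2.1(iii) therefore gives
$$\Phi(\exp(\alpha A)z)=\Phi\big(P(z^{1/2})\exp(\alpha A^T)e\big).$$
With $a=A^Te$, the second derivative at zero equals
$$\sum_{i\le j}z_iz_j\,\phi'[z_i,z_j]\,\|a_{ij}\|^2+\sum_iz_i\phi'(z_i)\langle c_i,A^Ta\rangle .$$
Integrating $\phi''(t)\le C/t^2$ gives $0\le\phi'[z_i,z_j]\le C/(z_iz_j)$, so the first sum is bounded. The second is bounded by (8). ∎

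## 6 The strength of the second-order condition

We first determine what CAKKT2 says for an arbitrary objective, with no constraint qualification.

**Theorem 6.1.** *Under Assumption 3.1, $\Omega$ has a locally finite partition into bounded definable analytic submanifolds, called strata, which does not depend on $f$ and has the following properties. Let $M$ be a stratum and $\bar x\in M$.*

*(i) If $\bar x$ satisfies CAKKT for a $C^2$ objective $f$, then $\nabla f(\bar x)\in N_{\bar x}M$.*

*(ii) If $\bar x$ satisfies CAKKT2 for $f$, then moreover the Hessian of $f|_M$ at $\bar x$ is positive semidefinite.*

*(iii) If $y^k\in\Omega$ and $x^k\in M$ tend to $\bar x$ with $y^k\neq x^k$, then every limit point of $(y^k-x^k)/\|y^k-x^k\|$ belongs to $T_\Omega(\bar x)$.*

*Proof.* Let $M\subset\Omega$ be a bounded cell of dimension $m$, with parametrization $\psi$. Let $X$ be the set of points of $M$ at which one of the three properties fails. Quantifying over the pairs $(p,Q)$ instead of the objectives shows that $X$ is definable. It is empty if $m=0$. We claim that $\dim X<m$ if $m\ge1$.

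The claim implies the theorem. The three properties are local in $M$, so they hold on $M\setminus\operatorname{cl}X$, and the rest of $M$ has smaller dimension. By cell decomposition and induction on the dimension, each set $\Omega\cap\{j\le\|x\|<j+1\}$ has a finite partition of the required kind.

If the claim is false, one of the properties fails at $\psi(s)$ for every $s$ in some open ball $U$. In each case we find a point of $U$ where it holds.

*Properties (i) and (ii).* We treat (ii). For (i), omit all second-order data and statements.

Choose definably a pair $(p(s),Q(s))$ that witnesses the failure at $\psi(s)$. For $t\in(0,1)$, choose definably a point $x(s,t)$ with $\|x(s,t)-\psi(s)\|\le t$ at which (1)–(4) can be satisfied for this pair with tolerance $t$. Fix a Jordan frame, and choose definably Jordan automorphisms $S(s,t)$ and numbers $z_i(s,t)$ such that
$$G(x(s,t))=S(s,t)\sum_iz_i(s,t)c_i .$$

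Apply Lemma 2.3 to the entries of $x$ and $S$, to the $z_i$, and to the functions $h_i(x(s,t))$. Shrink $U$ and replace $t$ by $t^q$. Now $x$ and $S$, being bounded, are analytic up to $t=0$, and $x(s,0)=\psi(s)$. Each $z_i$ and each $h_i(x)$ is either zero or a power of $t$ times a nonvanishing analytic function.

Fix $\bar s\in U$ and $\nu\in\mathbb R^m$, and put $\gamma_t(\alpha)=x(\bar s+\alpha\nu,t)$. Primes will denote derivatives at $\alpha=0$. As $t\to0$,
$$\gamma_t'\to D\psi(\bar s)\nu,\qquad\gamma_t''\to D^2\psi(\bar s)[\nu,\nu],\tag{10}$$
and, with $C$ independent of $t$,
$$|(h_i(\gamma_t))'|+|(h_i(\gamma_t))''|\le C|h_i(\gamma_t(0))|.\tag{11}$$

The group provides the conic counterpart of (11). Put
$$q_t(\alpha)=\sum_i\Big(\frac{z_i(\bar s+\alpha\nu,t)}{z_i(\bar s,t)}\Big)^{1/2}c_i,\qquad g_t(\alpha)=S(\bar s+\alpha\nu,t)\,P(q_t(\alpha))\,S(\bar s,t)^{-1},$$
where the quotient is $1$ if $z_i\equiv0$. The quotients are positive and the powers of $t$ cancel in them. So $g_t$ is a curve in $\operatorname{Aut}(\mathcal K)$ with $g_t(0)=I$, and $g_t'$ and $g_t''$ are bounded as $t\to0$. With $G_t=G(\gamma_t(0))$, we have
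$$G(\gamma_t(\alpha))=g_t(\alpha)G_t .$$
The curve $\frac{dg_t}{d\alpha}g_t^{-1}$ takes values in $\mathfrak g$. Hence $A_t=g_t'$ and $B_t=g_t''-A_t^2$ are bounded elements of $\mathfrak g$, and
$$(G(\gamma_t))'=A_tG_t,\qquad(G(\gamma_t))''=A_t^2G_t+B_tG_t.\tag{12}$$

Let $p=p(\bar s)$ and $Q=Q(\bar s)$. Let $\lambda_t,\sigma_t,\eta_t,\Theta_t$ satisfy (1)–(4) at $\gamma_t(0)$, and put $E_t=E(\cdot,\lambda_t,\sigma_t)$. These multipliers are held fixed as $\alpha$ varies. By (2), (11), (12) and Lemma 2.1,
$$(E_t(\gamma_t))'=o(1),\qquad(E_t(\gamma_t))''=-\langle\sigma_t,A_t^2G_t\rangle+o(1).$$
By (1), $\nabla E_t(\gamma_t(0))\to-p$. The chain rule turns these two relations into
$$\langle p,\gamma_t'\rangle=o(1),\qquad\langle\gamma_t',\nabla^2E_t(\gamma_t(0))\gamma_t'\rangle=\langle p,\gamma_t''\rangle-\langle\sigma_t,A_t^2G_t\rangle+o(1).\tag{13}$$

Now test (3) with the vector $\gamma_t'$. The term containing $\eta_t$ tends to zero by (11) and (4). Using (12) and (13) we obtain
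$$\langle\gamma_t',Q\gamma_t'\rangle+\langle p,\gamma_t''\rangle+\big[\langle A_tG_t,\Theta_tA_tG_t\rangle-\langle\sigma_t,A_t^2G_t\rangle\big]\ge-o(1).$$
By (4), the bracket is at most $o(1)$. Letting $t\to0$ and using (10) gives
$$\langle p,D\psi(\bar s)\nu\rangle=0,\qquad\langle D\psi(\bar s)\nu,QD\psi(\bar s)\nu\rangle+\langle p,D^2\psi(\bar s)[\nu,\nu]\rangle\ge0 .$$
Since $\nu$ is arbitrary, $s\mapsto f(\psi(s))$ has zero gradient and positive semidefinite Hessian at $\bar s$ whenever $f$ has derivatives $(p,Q)$ at $\psi(\bar s)$. This contradicts the choice of $(p,Q)$.

*Property (iii).* Choose definably a limit direction $v(s)\notin T_\Omega(\psi(s))$. Then choose definably a parameter $\chi(s,t)$ and a point $y(s,t)\in\Omega\setminus\{\psi(\chi(s,t))\}$ such that
$$\|\chi(s,t)-s\|+\|y(s,t)-\psi(s)\|+\|v(s,t)-v(s)\|\le t,$$
where $v(s,t)$ is the unit vector along $y(s,t)-\psi(\chi(s,t))$. By Lemma 2.3, we may assume that $\chi$, $y$ and $v$ are analytic up to $t=0$.

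Fix $\bar s\in U$. Since $\chi(s,0)=s$, the implicit function theorem gives $s(t)\to\bar s$ with $\chi(s(t),t)=\bar s$. The feasible points $y(s(t),t)$ tend to $\psi(\bar s)$ along the directions $v(s(t),t)\to v(\bar s)$. Thus $v(\bar s)\in T_\Omega(\psi(\bar s))$, a contradiction. ∎

We now fix this partition and perturb the objective:
$$f_b(x)=f(x)+\langle b,x\rangle,\qquad b\in\mathbb R^n .$$
A point $x$ of a stratum $M$ is *critical* if $\nabla f_b(x)\in N_xM$. It is *stationary* if $-\nabla f_b(x)\in N_\Omega(x)$. Every KKT point and every local minimizer is stationary.

**Lemma 6.1.** *Under Assumption 3.1, there is a set $\mathcal E\subset\mathbb R^n$ of Lebesgue measure zero such that the following hold for $b\notin\mathcal E$. Here $\bar x\in\mathbb R^n$, $\bar\xi=-\nabla f_b(\bar x)$, and $M$ is any stratum.*

*(i) If $(\bar x,\bar\xi)\in\operatorname{cl}NM$, then $(\bar x,\bar\xi)\in NM$ and the Hessian of $f_b|_M$ at $\bar x$ is nonsingular.*

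*(ii) If $\bar x\in M$ is stationary, then $\bar\xi$ lies in the interior of $\hat N_\Omega(\bar x)$ relative to $N_{\bar x}M$.*

*(iii) Each bounded set contains finitely many critical points, and $f_b$ takes different values at different critical points.*

*Proof.* The map $T(x,\xi)=-\nabla f(x)-\xi$ is $C^1$, and $T(\bar x,\bar\xi)=b$. Each $NM$ is a definable manifold of dimension $n$. It contains the definable set $\mathcal N_M=\{(x,\xi):x\in M,\ \xi\in\hat N_\Omega(x)\}$. For each of the countably many strata, put in $\mathcal E$:

- the critical values of $T|_{NM}$;
- the image under $T$ of $\operatorname{cl}NM\setminus NM$;
- the image under $T$ of the boundary of $\mathcal N_M$ relative to $NM$.

The first set is null by Sard's theorem for $C^1$ maps in equal dimensions. The other two are $C^1$ images of definable sets of dimension less than $n$.

(i) The second exclusion gives $(\bar x,\bar\xi)\in NM$. In a parametrization $\psi$, the bundle $NM$ is given by $D\psi(s)^T\xi=0$. Differentiating this equation identifies the kernel of the derivative of $T|_{NM}$ with the kernel of the Hessian of $f_b(\psi(\cdot))$. The first exclusion makes this kernel trivial.

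(ii) By local finiteness, $(\bar x,\bar\xi)\in\operatorname{cl}\mathcal N_{M'}$ for some stratum $M'$. By (i), $M'=M$ and $(\bar x,\bar\xi)\in NM$. By the third exclusion, this pair is interior to $\mathcal N_M$ relative to $NM$.

(iii) Infinitely many critical points in a bounded set would give a convergent sequence of distinct critical points in one stratum. By (i), its limit would be a nondegenerate critical point of that stratum, which is impossible.

For the last assertion, cover the regular points of the maps $T|_{NM}$ by countably many local $C^1$ inverses $b\mapsto(x(b),\xi(b))$. Since $x(b)$ is critical, the function $b\mapsto f_b(x(b))$ has gradient $x(b)$. For two such inverses, the set where the values agree and the points differ is therefore a $C^1$ hypersurface. Add these hypersurfaces to $\mathcal E$. ∎

**Lemma 6.2.** *Under Assumption 3.1, let $b\notin\mathcal E$ and let $\bar x\in M$ be stationary. If the Hessian of $f_b|_M$ at $\bar x$ is positive semidefinite, then there is $\kappa>0$ such that*
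$$f_b(y)\ge f_b(\bar x)+\kappa\|y-\bar x\|^2\quad\text{for all }y\in\Omega\text{ near }\bar x.\tag{14}$$

*Proof.* By Lemma 6.1(ii), there is $\delta>0$ such that $-\nabla f_b(\bar x)+2\delta v\in\hat N_\Omega(\bar x)$ for every unit vector $v\in N_{\bar x}M$. If also $v\in T_\Omega(\bar x)$, polarity gives $\langle\nabla f_b(\bar x),v\rangle\ge2\delta$.

For $y\in\Omega$ near $\bar x$, let $x$ be its nearest point on $M$. As $y\to\bar x$ with $y\ne x$, the limit points of $(y-x)/\|y-x\|$ lie in $N_{\bar x}M$. By Theorem 6.1(iii), they also lie in $T_\Omega(\bar x)$. Since $f_b$ is $C^1$, it follows that $f_b(y)\ge f_b(x)+\delta\|y-x\|$ for $y$ near $\bar x$.

The Hessian on $M$ is positive definite by Lemma 6.1(i), so $f_b(x)\ge f_b(\bar x)+\delta'\|x-\bar x\|^2$ for some $\delta'>0$. The two inequalities give (14). ∎

**Theorem 6.2.** *Under Assumption 3.1, let $b\notin\mathcal E$. For the problem with objective $f_b$ and any feasible point $\bar x$, the following are equivalent:*

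*(i) $\bar x$ is a local minimizer;*

*(ii) $\bar x$ is stationary and satisfies CAKKT2;*

*(iii) $\bar x$ is a strict local minimizer with the quadratic growth (14).*

*Proof.* Theorem 3.1 shows that (i) implies (ii). Theorem 6.1(ii) and Lemma 6.2 show that (ii) implies (iii). Clearly (iii) implies (i). ∎

Thus any hypothesis that guarantees first-order stationarity of a CAKKT2 point generically guarantees local minimality.

Recall from [3] that $\bar x$ is *Split-CAKKT-regular* if the following holds. Every limit of vectors $\nabla_xE(x^k,\lambda^k,\sigma^k)$, with $x^k\to\bar x$, $\sigma^k\in\mathcal K$ and $\sigma^k\circ\Pi_{\pm\mathcal K}(G(x^k))\to0$, equals $\nabla_xE(\bar x,\lambda,\sigma)$ for some $\lambda$ and some $\sigma\in\mathcal K$ with $\sigma\circ G(\bar x)=0$. Robinson's condition implies this property [3].

**Corollary 6.1.** *Under Assumption 3.1, let $b\notin\mathcal E$. Apply to $f_b$ either the second-order version of Algorithm 1, or Algorithm 2 with a kernel satisfying (7). A feasible limit point $\bar x$ is a strict local minimizer with quadratic growth in each of these cases:*

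*(a) $\bar x$ is a KKT point, for instance because the multipliers are bounded along a subsequence converging to $\bar x$;*

*(b) $\bar x$ is Split-CAKKT-regular;*

*(c) $h$ is affine and $\langle\sigma,G(\cdot)\rangle$ is concave for every $\sigma\in\mathcal K$;*

*(d) the method is Algorithm 1, and the error bound $\operatorname{dist}(x,\Omega)\le C\sqrt{\Psi(x)}$ holds near $\bar x$.*

*Proof.* By Theorems 4.1, 5.1 and 6.2, it suffices to prove that $\bar x$ is stationary. We use only first-order information. Case (a) is immediate. Case (b) reduces to (a) by (1), (2) and Lemma 2.1.

In case (c), the functions $E_k=E(\cdot,\lambda^k,\sigma^k)$ are convex and nonpositive on $\Omega$, and $E_k(x^k)\to0$ by (2). For $y\in\Omega$ we have $\langle\nabla E_k(x^k),y-x^k\rangle\le-E_k(x^k)$. In the limit, $\langle\nabla f_b(\bar x),y-\bar x\rangle\ge0$.

In case (d), let $x$ be near $\bar x$ and let $y$ be a nearest feasible point. Taylor's formula and $\langle\Pi_{\mathcal K}(-G(x)),G(y)\rangle\ge0$ give
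$$\langle\nabla\Psi(x),x-y\rangle\ge2\Psi(x)-C\sqrt{\Psi(x)}\,\|x-y\|^2\ge\Psi(x).$$
Hence $\sqrt\Psi\le C\|\nabla\Psi\|$ near $\bar x$. By Lemma 4.1, $\rho_k\sqrt{\Psi(x^k)}$ is bounded along the subsequence. So are the multipliers, and (a) applies. ∎

The null set $\mathcal E$ is the same for all tolerances, safeguarded multipliers, penalty and barrier parameters, and kernels. In case (c), Lagrange multipliers need not exist at $\bar x$.

Genericity is needed, as the unconstrained function $x^3$ shows. The following examples concern the other hypotheses. In each, $n=2$, $\mathcal K=\mathbb R_+^2$, and there are no equality constraints.

**Example 6.1 (the group is needed in (4)).** Let $G(x)=(x_2,x_2\exp x_1)$ and $f(x)=x_2-x_1^2/2$. Robinson's condition holds. For $b_2>-1$, the point $\bar x=(b_1,0)$ is a KKT point but not a local minimizer.

Take $x^k=(b_1,1/k)$, $\sigma^k=(1+b_2,0)$ and $\Theta^k=k^2aa^T$, where $a=(-1,\exp(-b_1))$. Then $DG(x^k)^Ta=(1/k,0)$, so (1)–(3) hold. Since $\Theta^kG(x^k)=0$, inequality (4) also holds for $A=I$. Measuring second-order complementarity with the inner product alone therefore fails for an open set of $b$.

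**Example 6.2 (smoothness is not enough).** Let $Z\subset[0,1]$ be a Cantor set of positive measure. Let $\varphi\in C^\infty(\mathbb R)$ vanish on $Z$ and have a simple zero at the midpoint of every bounded gap. A sum of rapidly decreasing odd bumps has these properties. Take $G(x)=(x_2-\varphi(x_1),x_2+\varphi(x_1))$ and the same $f$. Robinson's condition holds.

Let $b_1\in Z$ and $b_2>-1$. All derivatives of $\varphi$ vanish at $b_1$, so $(b_1,0)$ is a KKT point but not a local minimizer. Run Algorithm 1 with $\mathcal B=\{0\}$, a large $\rho_1$, and $x^k=(a_k,-(1+b_2)/(2\rho_k))$, where the $a_k$ are midpoints of gaps. Since $\|V^k\|$ is a constant multiple of $1/\rho_k$, we have $\rho_k\to\infty$. Moreover,
$$\nabla L_k(x^k)=(b_1-a_k,0),\qquad\nabla^2L_k(x^k)=\operatorname{Diag}\big(2\rho_k\varphi'(a_k)^2-1,\ 2\rho_k\big).$$
If $a_k\to b_1$ slowly enough, this is a run of the second-order version with $\varepsilon_k=|b_1-a_k|$. So Corollary 6.1 fails on a set of positive measure if Assumption 3.1 is replaced by $C^\infty$ smoothness.

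**Example 6.3 (Abadie's condition is not enough).** Let $f=0$ and
$$G(x)=\Big(x_2,\ (x_2-2x_1^2)\big((x_2-x_1^2)^2+x_1^6\big)\Big).$$
Then $\Omega=\{x_2\ge2x_1^2\}$. The tangent and linearized cones agree at the origin, and the linear independence condition holds at all other feasible points.

Let $b_1<0$. Substitute $t=\rho^{-1/15}$, $x_1=tX$ and $x_2=x_1^2+x_1^3Y$. Locally in $\{X>0\}$, in the $C^2$ sense,
$$t^{-1}(f_b+\rho\Psi)=b_1X+\tfrac12X^{16}(1+Y^2)^2+O(t).$$
The limit function has a nondegenerate minimizer at $((-b_1/8)^{1/15},0)$. Hence, for large $\rho$, the function $f_b+\rho\Psi$ has an infeasible strict local minimizer $x(\rho)$, and $x(\rho)\to0$.

With $\mathcal B=\{0\}$ and $\rho_1$ large, $x^k=x(\rho_k)$ is a run of the second-order version of Algorithm 1, and Step 3 forces $\rho_k\to\infty$. Its limit, the origin, is not even stationary.

## 7 Local minimizers without second derivatives

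The test (5) can be replaced by descent together with a small random perturbation.

**Algorithm 3.** Choose $x^0$, a number $\tau'\ge\tau$, and positive tolerances $\tilde\varepsilon_k=o(1/k)$. Let $\omega^1,\omega^2,\dots$ be independent and uniformly distributed in the unit ball $\mathbb B$ of $\mathbb R^n$. Run Algorithm 1 with $\rho_{k+1}\le\tau'\rho_k$. In Step 1, put $\tilde L_k(x)=L_k(x)+\langle\omega^k,x\rangle/k$ and find $x^k$ such that
$$\tilde L_k(x^k)\le\tilde L_k(x^{k-1}),\qquad\|\nabla\tilde L_k(x^k)\|\le\tilde\varepsilon_k.\tag{15}$$

This is an instance of the first-order Algorithm 1, with $\varepsilon_k=\tilde\varepsilon_k+1/k$. We assume nothing about how (15) is achieved. For example, the gradient method with Armijo steps, started at $x^{k-1}$, achieves it in finitely many steps if its iterates stay bounded.

**Theorem 7.1.** *Under Assumption 3.1, let $b\notin\mathcal E$ and apply Algorithm 3 to $f_b$. With probability one, every bounded run that has a feasible limit point converges. If its limit $\bar x$ is stationary, in particular in each of the cases (a)–(d) of Corollary 6.1, then $\bar x$ is a strict local minimizer with quadratic growth.*

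*Proof.* Apply the law of large numbers to the even indices and to a countable base of open sets. It shows that, with probability one,
$$\{k:(\omega^{k-1},\omega^k)\in\mathcal O\}\ \text{ has positive lower density for every nonempty open }\mathcal O\subset\mathbb B\times\mathbb B.\tag{16}$$
We assume (16). The rest of the proof is deterministic. Fix a ball containing the run, and take $\delta$ and $\beta$ from Lemma 4.1.

*1. The bound $\Delta_k\le C\rho_k^{-\beta}$ holds for all $k$.* It suffices to show that $\Psi(x^k)\le\delta$ for large $k$. If $\{\rho_k\}$ is bounded, this follows from $V^k\to0$.

If $\rho_k\to\infty$, then $\tilde L_k/\rho_k=\Psi+O(1/\rho_k)$ on the ball. So (15) gives $\Psi(x^{k+1})\le\Psi(x^k)+C/\rho_k$. If $k$ is large and $\Psi(x^k)\le\delta$, then Lemma 4.1 and (6) give $\Psi(x^k)\le\delta/2$, and therefore $\Psi(x^{k+1})\le\delta$. The feasible limit point starts the induction.

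*2. The residual is very small at most iterations.* Mark the index $1$ and all indices at which the test in Step 3 fails. Given $k$, let $m$ be the number of marked indices up to $k$, let $k_0$ be the last of them, and put $j=k-k_0$. Then
$$\|V^k\|\le\vartheta^j\|V^{k_0}\|,\qquad\rho_k\le\tau'\rho_{k_0},\qquad\rho_{k_0}\ge\tau^{m-2}\rho_1 .$$
Hence $\Delta_k\le Cq^{m+j}$, where $q=\max\{\vartheta,\tau^{-\beta}\}<1$.

The map $k\mapsto(m,j)$ is injective. Consequently $\Delta_k\to0$, and at most $(N^{1/3}+1)^2$ indices $k\le N$ satisfy $m+j\le k^{1/3}$. So there is a set $\mathcal I$ of indices of density one such that
$$\Delta_{k-1}+\Delta_k\le Cq^{(k-1)^{1/3}}\qquad\text{for }k\in\mathcal I.\tag{17}$$

*3. The run converges.* Up to an additive constant, $L_k(x)-f_b(x)$ equals
$$\min_{y\in\mathcal K}\Big\{\langle\hat\lambda^k,h(x)\rangle+\langle\hat\sigma^k,y-G(x)\rangle+\frac{\rho_k}2\big\|(h(x),y-G(x))\big\|^2\Big\}.$$
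At $x^k$ the minimum is attained at $y^k$, and it is at least $-C\Delta_k$. At $x^{k-1}$, the choice $y=y^{k-1}$ bounds it above by $C\Delta_{k-1}$. With $F_k(x)=f_b(x)+\langle\omega^k,x\rangle/k$, condition (15) gives
$$F_k(x^k)\le F_k(x^{k-1})+C(\Delta_{k-1}+\Delta_k).\tag{18}$$

By (6), all limit points are feasible and satisfy CAKKT, so they are critical by Theorem 6.1(i). By Lemma 6.1(iii), they are finitely many and have different objective values. By (18), the value at the limit point nearest to $x^k$ is eventually nonincreasing in $k$, hence eventually constant. Thus $x^k\to\bar x$.

Let $M$ be the stratum of $\bar x$. By Lemma 6.2, it remains to show that the Hessian of $f_b|_M$ at $\bar x$ is positive semidefinite. We may assume that $\dim M\ge1$.

*4. The iterates can be moved onto $M$.* Put $\xi^k=\nabla_xE(x^k,\lambda^k,\sigma^k)$, so that $\xi^k\to\bar\xi=-\nabla f_b(\bar x)$. Fix a large $R$. Consider the triples $(x,\xi,\varrho)$ of norm at most $R$ such that, for some $\lambda$ and some $\sigma\in\mathcal K$,
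$$\xi=\nabla_xE(x,\lambda,\sigma),\qquad\sqrt{\Psi(x)}+\|\lambda\bullet h(x)\|+\|\sigma\circ G(x)\|\le\varrho .$$
Their closure $\mathcal Z$ is compact and definable. The set $\mathcal Z_0=\{(x,\xi):(x,\xi,0)\in\mathcal Z\}$ contains $(\bar x,\bar\xi)$. By Theorem 6.1(i), it lies in the union of the normal bundles of the strata.

Łojasiewicz's inequality gives $\operatorname{dist}((x,\xi),\mathcal Z_0)\le C\varrho^\gamma$ on $\mathcal Z$. By (6), there are pairs $(\tilde x^k,\tilde\xi^k)\in\mathcal Z_0$ within $C\Delta_k^\gamma$ of $(x^k,\xi^k)$. They converge to $(\bar x,\bar\xi)$. By Lemma 6.1(i) and local finiteness, they lie in $NM$ for large $k$.

Parametrize $M$ by $\psi$, with $\psi(0)=\bar x$. Write $\tilde x^k=\psi(s^k)$ and $\varphi_k(s)=F_k(\psi(s))$. Since $D\psi(s^k)^T\tilde\xi^k=0$, condition (15) gives $\|\nabla\varphi_k(s^k)\|\le C(\tilde\varepsilon_k+\Delta_k^\gamma)$. By (17) and (18), as $k\to\infty$ in $\mathcal I$,
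$$\nabla\varphi_k(s^k)=o(1/k),\qquad\nabla\varphi_{k-1}(s^{k-1})=o(1/k),\qquad\varphi_k(s^{k-1})-\varphi_k(s^k)\ge-o(1/k^2).\tag{19}$$

*5. Negative curvature contradicts descent.* Let $H$ be the Hessian of $f_b(\psi(\cdot))$ at $0$, which is nonsingular. Let $J=D\psi(0)^T$, which is surjective. We have $s^k\to0$, and $\nabla\varphi_k(s)=Hs+J\omega^k/k+o(\|s\|)+O(\|s\|/k)$. The first two relations in (19) therefore give, for $k\in\mathcal I$,
$$s^k=-\frac{H^{-1}J\omega^k}k+o(1/k),\qquad s^{k-1}=-\frac{H^{-1}J\omega^{k-1}}k+o(1/k).$$
Put $\nu^k=J(\omega^k-\omega^{k-1})$. Taylor's formula at $s^k$ gives
$$\varphi_k(s^{k-1})-\varphi_k(s^k)=\frac{\langle\nu^k,H^{-1}\nu^k\rangle}{2k^2}+o(1/k^2).$$
By the last relation in (19), $\liminf_{k\in\mathcal I}\langle\nu^k,H^{-1}\nu^k\rangle\ge0$.

Suppose that $H$ has a negative eigenvalue. Then $\langle J(\omega'-\omega),H^{-1}J(\omega'-\omega)\rangle$ is below a negative constant on a nonempty open set of pairs $(\omega,\omega')\in\mathbb B\times\mathbb B$. Since $\mathcal I$ has density one, (16) shows that $(\omega^{k-1},\omega^k)$ visits this set for infinitely many $k\in\mathcal I$. This is a contradiction, so $H$ is positive definite.

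Finally, the proof of stationarity in cases (a)–(d) of Corollary 6.1 did not use (5), so it applies here. ∎

## 8 Final remarks

Jordan complementarity is the first derivative of the Lagrangian along the automorphism group of the cone, and (4) is its second-order counterpart. For subanalytic constraints and almost every linear perturbation of the objective, these two measures together separate the local minimizers from all other stationary points. In that setting, no necessary optimality condition can discard more stationary points than CAKKT2 does.

The conclusions concern the perturbed problem, although the perturbation may be arbitrarily small. As in [3], the existence of a feasible limit point of the augmented Lagrangian method is a hypothesis. The arguments give no complexity bound, and we have proved the first-order result only for the augmented Lagrangian method. A first-order result for interior point methods, and estimates of the constant in (14) for a random perturbation of given size, are natural next questions.
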